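# Freezing at the Algorithmic Threshold of Random Satisfiability and Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zdeborová's thesis proposes that random constraint satisfaction problems become hard because variables freeze, and not because solutions cluster. We prove that freezing, in the sense of a diverging whitening time, necessarily accompanies the onset of hardness for all polynomial-time algorithms. At distance $\varepsilon$ below the algorithmic threshold, whatever such an algorithm finds keeps a fixed fraction of its variables frozen during $\Omega(\log(1/\varepsilon))$ rounds of whitening. In $K$-SAT this fraction is $1-O(\log K/K)$. The result holds for exact solutions of random $K$-SAT with $K\ge12$. It holds for every $K\ge3$, and for $q$-coloring with every $q\ge3$, when $o(N)$ violated constraints are tolerated. No complexity assumption is used. We also show, using the sampler of Galanis and Zhang, that for every $q\ge3$ proper colorings can be found in polynomial time slightly but strictly beyond the clustering threshold. We do not prove that frozen solutions are hard to find.

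**Keywords:** random satisfiability, random coloring, whitening, frozen variables, minimal rearrangements, incremental algorithms, reconstruction on trees.

## 1. Freezing and hardness

*We define the two models and a version of whitening that records the cost of changing a variable. We then recall earlier work and state the results.*

### 1.1 Setting

An instance has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent constraints.

- **$K$-SAT**, $K\ge3$. A constraint is a uniformly random clause on $K$ distinct variables. We put $\alpha_{\max}=2^K\log2$.
- **$q$-coloring**, $q\ge3$. A constraint is a uniformly random edge, and repeated edges are merged. We put $K=2$, $c=2\alpha$ and $\alpha_{\max}=q\log q$.

A *near-solution* violates at most $\epsilon_NN$ constraints, for some sequence $\epsilon_N\to0$. By the first moment bound, with high probability (w.h.p.) none exists when $\alpha>\alpha_{\max}$. We therefore work at densities up to $\bar\alpha=\alpha_{\max}+0.01$. Constants $C,C_0,C_1,\dots$ depend only on $K$ or $q$.

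Two variables are at distance one if they share a constraint, and $B_t(i)$ is the ball of radius $t$ around $i$. We call $i$ *$t$-tree-like* if the constraints meeting $B_{t-1}(i)$, with their variables, form a tree in the factor graph.

### 1.2 Whitening with sizes

Fix an assignment $x$. We define numbers $s_t\in\{1,2,\dots,\infty\}$, starting from $s_0\equiv\infty$.

**Satisfiability —** A clause is *critical* if exactly one of its literals is true. The variable of that literal *supports* the clause. Put
$$s_{t+1}(i)=1+\sum_{a\text{ supported by }i}\ \min_{j\in\partial a\setminus i}s_t(j).\tag{1}$$

**Coloring —** On directed edges put
$$s_{t+1}(i\to j)=1+\min_{\sigma\ne x_i}\ \sum_{l\in\partial i\setminus j,\ x_l=\sigma}s_t(l\to i).\tag{2}$$
Define $s_{t+1}(i)$ by the same formula with $\partial i$ in place of $\partial i\setminus j$. Then $s_t(i\to j)\le s_t(i)$.

In both models $s_t$ is non-increasing in $t$, and violated constraints play no role. Recording only whether $s_t$ is finite gives the usual parallel whitening. Thus
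$$F_t=\{i:s_t(i)=\infty\}$$
is the set of variables still frozen after $t$ rounds. Let
$$\eta=(50K)^{-1/(K-7/3)}\ \text{ in }K\text{-SAT},\qquad \eta=(2e^3\bar\alpha^2)^{-4}\ \text{ in coloring}.$$
We call $x$ **$T$-white** if $|F_T|\le\eta N$, and **$T$-frozen** otherwise. In $K$-SAT, $\eta=1-O(\log K/K)$.

### 1.3 Earlier work and two open points

The link between freezing and hardness was conjectured in [ZK07] and developed in [Z08, Sec. 4.4]. Frozen variables were established rigorously for all solutions of $K$-SAT at high density and $K\ge9$ [AR06], and for typical solutions in several models [AC08, MR13, Mo18]. Lower bounds are known only for restricted algorithms, such as low-degree or stable ones [BH21, GHLS26].

**(A) Can a solver be stopped while its solutions are still white? —** Krzakala and Kurchan [KK07] argued that a solver which adds constraints one at a time continues until its rearrangements diverge. Semerjian [Se08] described this divergence for typical solutions. Experiments with backtracking survey propagation suggest that its whitening time diverges near its limit of performance [MPR16]. Solvers need not produce typical solutions, however, and atypical solutions can whiten very differently [BDSZ16]. An answer for all algorithms needs an estimate valid for *every* solution.

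**(B) Is the clustering threshold a barrier for coloring? —** Let $c_d$ be the reconstruction threshold for colorings of the Poisson tree. For $q=3$ one has $c_d\le4$, and Achlioptas and Moore [AM03] color up to $c=4.03$. Galanis and Zhang [GZ26] recently sampled colorings throughout $c<c_d$. For $q\ge4$, the published rigorous algorithms known to us do not pass $c_d$. Sly and Zhang [SZ16] showed for large $q$ that reconstruction starts before freezing, and asked how algorithms behave in between.

### 1.4 Summary of the results

Section 3.1 defines a deterministic polynomial-time algorithm, EXTEND. It receives constraints one at a time. For each of them it either satisfies it, rearranging the assignment if needed, or discards it.

**Theorem 1 (the incremental solver runs until it freezes).** *There is $\kappa>0$ with the following property. Start EXTEND on the empty instance and give it $\lfloor\bar\alpha N\rfloor$ random constraints. W.h.p. its assignment becomes $\lfloor\kappa\log N\rfloor$-frozen at some step, with respect to the constraints kept. Up to that step it discards $o(N)$ constraints, and none if $K\ge12$.*

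**Theorem 2 (every white solution can be extended).** *There is $C$ with the following property. Fix $T\ge1$, $\alpha\le\alpha_{\max}$ and $0<\delta\le C^{-T}$. Let $x$ be any function of the first $\lfloor\alpha N\rfloor$ constraints and of independent randomness. Run EXTEND from $x$ up to density $\alpha+\delta$. Outside an event of probability $o(1)$, if $x$ is $T$-white then:*

1. *the output satisfies all the old constraints that $x$ satisfied;*
2. *it satisfies all but $o(N)$ of the new constraints, and all of them if $K\ge12$;*
3. *at most $C^T\delta N$ changes of variables are made.*

Let $\alpha_{\rm alg}$ be the supremum of the densities at which some randomized polynomial-time algorithm finds a near-solution with probability not tending to zero. Define $\alpha^{\rm ex}_{\rm alg}$ in the same way for exact solutions.

**Theorem 3 (freezing at the algorithmic threshold).** *Consider $K$-SAT with $K\ge3$ or coloring with $q\ge3$. Fix $T\ge1$ and*
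$$\alpha>\alpha_{\rm alg}-C^{-T}.$$
*Every randomized polynomial-time algorithm outputs a $T$-white near-solution with probability $o(1)$. For $K\ge12$, the same holds for exact solutions with $\alpha^{\rm ex}_{\rm alg}$ in place of $\alpha_{\rm alg}$.*

This answers (A) without locating the threshold. The next result answers (B).

**Theorem 4 (coloring beyond clustering).** *For every $q\ge3$ there is $\delta_q>0$ such that, for every $c<c_d+\delta_q$, a randomized polynomial-time algorithm w.h.p. finds a proper $q$-coloring.*

The proofs of Theorems 1–3 are self-contained. Theorem 4 uses two results quoted in Section 4.3.

## 2. How large are the rearrangements of a white solution?

*A $T$-white solution may contain many variables that whiten late, and a few of them can be very expensive to change. We show that the mean cost is nevertheless bounded, for all assignments simultaneously.*

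### 2.1 The meaning of the sizes

The following relation between whitening and rearrangements is well known [SAO05, Se08].

**Lemma 1.** *Let $x$ be a solution and let $i$ be $t$-tree-like.*

(a) *If $s_t(i)<\infty$, there is a solution that differs from $x$ in $s_t(i)$ variables. These include $i$ and lie in $B_t(i)$.*

(b) *If $s_t(i)=\infty$, every solution that differs from $x$ at $i$ differs in more than $t$ variables.*

*Proof.* (a) In SAT, flip $i$. In each clause supported by $i$, flip a variable attaining the minimum in (1), and continue recursively. The recursion never backtracks, so it visits distinct variables of the tree. Each clause it uses gains a true literal. Any other clause contains at most one flipped variable, which does not support it.

In coloring, give $i$ a minimizing color $\sigma$ and recolor its neighbors of color $\sigma$ recursively by (2). Each of them leaves the color $\sigma$, so the result is proper.

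(b) Changing $i$ forces a change of a neighbor $j$ with $s_{t-1}(j)=\infty$ in SAT, or with $s_{t-1}(j\to i)=\infty$ in coloring. Repeating gives a non-backtracking path of $t+1$ changed variables. ∎

We call the move in (a) the *rearrangement of $i$*.

### 2.2 Three properties of random instances

For $0<\theta<1$, call an instance **$(\rho,\theta)$-sparse** if every set $S$ of at most $\rho N$ variables satisfies the following condition.

- In SAT: under every assignment, at most $\theta|S|$ critical clauses lie inside $S$.
- In coloring: at most $\frac43\theta|S|$ edges lie inside $S$.

Put $\theta_0=3/4$ in SAT and $\theta_0=15/16$ in coloring. Let $D=\bar\alpha K(K-1)$.

If $K\le11$, which includes coloring, set $\theta_1=\theta_0$. If $K\ge12$, choose $\theta_1>1/(K-1)$ such that
$$D^2\theta_1^{K-1}<1.\tag{3}$$
This is possible because $D^2<(K-1)^{K-1}$. Indeed, at $K=12$ we have $D^2<1.5\cdot10^{11}<11^{11}$. Each increase of $K$ by one multiplies $D^2$ by less than $6$, and $(K-1)^{K-1}$ by more than $12$.

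Define
$$\ell=\Big\lfloor\frac{\log N}{\log(D^2/\theta_1)}\Big\rfloor,\qquad b=\frac{\log(1/\theta_1)}{\log(D^2/\theta_1)},\qquad \Lambda=\theta_1^{-\ell}=\Theta(N^b).$$
We have $0<b<1$. By (3), $b>1/K$ when $K\ge12$.

Write $\Gamma_t=N^{-1}\sum_i|B_t(i)|^2$. The Appendix shows that the instance of density $\bar\alpha$ has the following properties w.h.p.

- **(P1)** It is $(\eta,\theta_0)$-sparse, and $(\eta_1,\theta_1)$-sparse for a constant $\eta_1>0$.
- **(P2)** At most $N^{1-b}\log N$ variables are not $\ell$-tree-like.
- **(P3)** For any fixed $t\ge1$, $\Gamma_t\le C_0^t$. For any given sequence $t=t_N$, $\Gamma_t\le C_0^t\log N$.

These properties are preserved when constraints are deleted.

### 2.3 The main estimate

The idea is that a clause can pass a large cost to its supporting variable only if all of its variables are expensive. A small set contains too few such clauses to sustain its own cost. This is a weighted form of the argument that whitening cores cannot be small [AR06].

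**Lemma 2.** *Take a $(\rho,\theta)$-sparse instance with $M\le\bar\alpha N$, and any assignment. Suppose that at most $\rho N$ variables have $s_T(i)>s_*$, where $s_*\ge1$. Then for all $t\ge T$ and $L\ge1$,*
$$\frac1N\sum_i\min(s_t(i),L)\ \le\ \frac{2(1+\bar\alpha)}{1-\theta}\,s_*+2\theta^{\,t-T}L.\tag{4}$$
*In particular,*
$$|F_T|\le\rho N\quad\Longrightarrow\quad|F_t|\le2\theta^{\,t-T}N.\tag{5}$$

*Proof.* Write $S_t(i)=\min(s_t(i),L)$. For $t\ge T$ and $y\ge s_*$, the level set $\{S_t>y\}$ has at most $\rho N$ elements.

**Satisfiability —** We have
$$S_{t+1}(i)\le1+\sum_{a\text{ supported by }i}\ \min_{j\in\partial a}S_t(j).$$
If one of these minima equals $S_t(i)$, this follows from $S_{t+1}(i)\le S_t(i)$. Otherwise each minimum is below $L$ and is attained at some $j\ne i$, and it follows from (1).

Every critical clause has exactly one supporting variable. Summing over $i$ therefore gives
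$$\sum_iS_{t+1}(i)\le N+\int_0^\infty\#\{a\text{ critical}:\partial a\subseteq\{S_t>y\}\}\,dy.$$
Bound the integrand by $M$ for $y<s_*$, and by sparsity for $y\ge s_*$. With $\Psi_t=\sum_iS_t(i)$ we obtain
$$\Psi_{t+1}\le\theta\Psi_t+N+Ms_*.\tag{6}$$

**Coloring —** Delete the monochromatic edges. An edge can carry cost in both directions, so we also track
$$m_t(i)=\max_{j\in\partial i}\min\{s_t(i\to j),\,s_t(j\to i),\,L\}\le S_t(i),$$
with $m_t(i)=0$ for isolated $i$. Put $w(j\to i)=\min\{s_t(j\to i),S_t(i)\}$. We bound the sum of all the $w$ from both sides.

Fix $i$, and abbreviate $S=S_{t+1}(i)$ and $m=m_{t+1}(i)$. For each color $\sigma\ne x_i$, the neighbors of color $\sigma$ contribute at least $S-1$ to $\sum_jw(j\to i)$.

Let $j$ attain the maximum defining $m$. Then $w(j\to i)\ge m$. Since $s_{t+1}(i\to j)\ge m$, the other neighbors of color $x_j$ contribute at least $m-1$. So this color contributes at least $\max(S,2m)-1$. As $q\ge3$, at least one further color contributes. Hence
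$$\sum_{j\in\partial i}w(j\to i)\ge S+\max(S,2m)-2\ge\tfrac43(S+m)-2.\tag{7}$$
The last step uses $\max(S,2m)\ge\frac13S+\frac23(2m)$. The bound (7) is trivial for isolated $i$.

On an edge $ij$, the larger of $w(i\to j)$ and $w(j\to i)$ is at most $\min(S_t(i),S_t(j))$. The smaller is at most $\min(m_t(i),m_t(j))$. Apply the level-set integration to $S_t$ and to $m_t$. With $\Psi_t=\sum_i(S_t(i)+m_t(i))$, it bounds the sum of all the $w$ by $2Ms_*+\frac43\theta\Psi_t$. Together with (7), this gives
$$\Psi_{t+1}\le\theta\Psi_t+\tfrac32(N+Ms_*).\tag{8}$$

In both models $\Psi_T\le2LN$, so iterating (6) or (8) gives (4). For (5), take $s_*$ larger than all finite values of $s_T$, divide (4) by $L$, and let $L\to\infty$. ∎

## 3. When does a solver stop?

*A new constraint is independent of the current assignment. The cost of satisfying it is therefore controlled by the average in Lemma 2, however that assignment was found.*

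### 3.1 The algorithm

EXTEND is an incremental algorithm in the sense of [KK07]. It maintains a set of *kept* constraints and a solution $x$ of them. Initially it keeps the constraints satisfied by the starting assignment. A variable $i$ is *usable* if, in the kept instance, it is $\ell$-tree-like and $s_\ell(i)<\Lambda$.

> **EXTEND.** For each new constraint $a$:
> 1. If $x$ satisfies $a$, keep $a$.
> 2. Otherwise, look for a usable variable of $a$ whose rearrangement satisfies $a$. If there is one, apply its rearrangement and keep $a$.
> 3. If there is none, discard $a$.

The numbers $s_\ell$ are computed by $\ell$ iterations of (1) or (2), so the running time is polynomial. By Lemma 1(a), the kept constraints stay satisfied.

**Lemma 3.** *There are constants $T_0$ and $C_1\ge1$ such that the following holds for large $N$. Suppose that the constraints seen so far satisfy (P1), (P2) and $\Gamma_{T+T_0}\le\Gamma$, where $T+T_0\le\ell$. Suppose that $x$ is $T$-white in the kept instance. Put*
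$$A=C_1(\Gamma+\theta_1^{-T}),\qquad u=A/\Lambda+N^{-b}\log N.$$
*Conditionally on the past, the next step changes at most $KA$ variables on average. It discards the constraint with probability at most $u^K$ in SAT, and at most $u+\Lambda/(N-1)$ in coloring.*

*Proof.* Choose $T_0$ with $2\theta_0^{T_0}\le\eta_1/3$, and put $s_*=3\Gamma/\eta_1$. Each of the following sets has at most $\eta_1N/3$ elements:

- the set $F_{T+T_0}$, by (5);
- the variables with $|B_{T+T_0}(i)|>s_*$, by Markov's inequality;
- the variables that are not $\ell$-tree-like, by (P2).

Outside these sets, Lemma 1(a) gives $s_{T+T_0}(i)\le s_*$. Apply (4) from time $T+T_0$, with parameters $(\eta_1,\theta_1)$, $t=\ell$ and $L=\Lambda$. For a suitable $C_1$ this yields
$$\frac1N\sum_i\min(s_\ell(i),\Lambda)\le A.$$

Each variable of the next constraint is uniformly distributed, which bounds the mean number of changes by $KA$. Markov's inequality and (P2) show that at most $uN$ variables are unusable.

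A clause is discarded only if all its variables are unusable. An edge is discarded only if its first endpoint is unusable, or its second endpoint belongs to the rearrangement of the first. ∎

### 3.2 Proof of Theorem 1

Let $T=\lfloor\kappa\log N\rfloor$ and $\Gamma=C_0^{T+T_0}\log N$. For small $\kappa$ we have $T+T_0\le\ell$.

Call a step *regular* if the hypotheses of Lemma 3 hold just before it. This depends only on the past. At regular steps $u\le N^{-b+O(\kappa)+o(1)}$.

For small $\kappa$, the expected number of constraints discarded at regular steps is therefore $N^{1-\Omega(1)}$. If $K\ge12$, then $Kb>1$, and for small $\kappa$ this expectation is at most $\bar\alpha Nu^K=o(1)$.

By (P1)–(P3), w.h.p. all steps are regular until the assignment first becomes $T$-frozen. If it never did, the algorithm would end with a near-solution at density $\bar\alpha>\alpha_{\max}$. W.h.p. no such assignment exists. ∎

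By Lemma 1(b), the assignment reached has at least $(\eta-o(1))N$ variables whose minimal rearrangements exceed $\kappa\log N$. The divergence of rearrangements anticipated in [KK07] thus does occur.

### 3.3 Proof of Theorem 2

Assume that $x$ is $T$-white and that the old instance satisfies (P1). By (5), there is $T'=T+O(1)$ such that initially $|F_{T'}|\le\eta N/2$.

Put $\Gamma=C_0^{T'+T_0}$. Let $A$ be the quantity in Lemma 3 for $T'$, and let $\zeta=\eta^2/(4\Gamma)$. Both $A$ and $1/\zeta$ are $e^{O(T)}$. Choose $C\ge100$ so that, for all $T\ge1$,
$$C^{-T}\le\zeta/(4KA).$$

Let $Z$ be the set of variables that have been changed or have appeared in a new constraint. Call a step *regular* if, just before it, $|Z|\le\zeta N$ and the constraints seen satisfy (P1), (P2) and $\Gamma_{T'+T_0}\le\Gamma$.

**Whiteness persists —** A variable at distance more than $T'$ from $Z$ still has its initial value of $s_{T'}$. At a regular step, the number of other variables is at most
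$$\sum_{i\in Z}|B_{T'}(i)|\le\sqrt{|Z|\,\Gamma N}\le\eta N/2.$$
So the current assignment is $T'$-white, and Lemma 3 applies.

**The budget is not exhausted —** Let $Y_k$ be the number of changes at step $k$ if that step is regular, and zero otherwise. Then $0\le Y_k\le\Lambda$, and the conditional mean of $Y_k$ is at most $KA$.

The martingale $\sum_k(Y_k-\mathbb E[Y_k\mid\text{past}])$ therefore has variance $O(N\Lambda)=o(N^2)$. By Chebyshev's inequality, w.h.p. $\sum_kY_k\le2KA\delta N$.

On this event, after any initial run of regular steps,
$$|Z|\le3KA\delta N+O(1)<\zeta N.$$
Together with (P1)–(P3), this shows that w.h.p. every step is regular. Claim 3 follows, since $2KA\le C^T$.

Claim 1 holds by construction. Finally $u=O(N^{-b}\log N)$, and counting discards as in Section 3.2 gives claim 2. ∎

### 3.4 Proof of Theorem 3

For $\alpha>\alpha_{\max}$ there are w.h.p. no near-solutions, so let $\alpha\le\alpha_{\max}$. Suppose that a polynomial-time algorithm outputs a $T$-white near-solution at density $\alpha$ with probability not tending to zero.

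Given an instance of density $\alpha+C^{-T}$, run that algorithm on the first $\lfloor\alpha N\rfloor$ constraints. Then run EXTEND on the rest. By Theorem 2, this finds a near-solution in polynomial time with probability not tending to zero. Hence $\alpha_{\rm alg}\ge\alpha+C^{-T}$, contrary to the hypothesis.

For $K\ge12$, Theorem 2 takes exact solutions to exact solutions, so the same argument applies to $\alpha_{\rm alg}^{\rm ex}$. ∎

The proof applies equally to quantum polynomial time or to subexponential time, each with its own threshold.

## 4. Can one color inside the clustered phase?

*Theorem 2 may leave $o(N)$ edges violated. We show that typical colorings whiten faster than exponentially, uniformly up to $c_d$, and that this speed permits an exact repair.*

### 4.1 Reconstruction starts before naive reconstruction

On a Galton–Watson tree with Poisson$(c)$ offspring, color the root uniformly. Give each child a uniform color different from that of its parent. Reconstruction is possible if the root color can be guessed from the tree and the colors at depth $t$, with success probability bounded away from $1/q$ as $t\to\infty$. This property is monotone in $c$, by thinning, and $c_d$ is its threshold.

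Put $k=q-1$. The probability $f_t$ that the root belongs to $F_t$ obeys
$$f_0=1,\qquad f_{t+1}=(1-e^{-cf_t/k})^k.\tag{9}$$
It tends to zero exactly when $c$ is below the naive reconstruction threshold
$$c_{\rm naive}=\min_{y>0}\frac{ky}{(1-e^{-y})^k}.$$

Sly and Zhang [SZ16] proved the next statement for large $q$. We need it for every $q$. We borrow their idea of passing on only the most likely color and its probability.

**Proposition 4.** *For every $q\ge3$, $c_d<c_{\rm naive}$.*

*Proof.* Each vertex sends its parent a report $(j,p)$. Here $j$ is its most likely color given the reports of its children, with ties broken uniformly, and $p$ is the posterior probability of $j$. An observed vertex reports its color with $p=1$. By symmetry, given the report, each other color has probability $(1-p)/k$.

Let $\mu$ be the law of $p$ at some level. Define
$$a=\frac{1-p}{1-(1-p)/k}\in[0,1],\qquad\nu(dp)=\frac ck\Big(1-\frac{1-p}k\Big)\mu(dp).$$
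If the parent has color $\sigma$, the reports naming the different colors $j$ form independent Poisson processes. Their intensity is $\nu$ for $j\ne\sigma$, and $a\nu$ for $j=\sigma$. Note that $\int(k+a)\,d\nu=c$. We follow the quantity
$$y=\int(1-\sqrt a)^2d\nu=\frac ck\int\Big(\sqrt{1-\tfrac{1-p}k}-\sqrt{1-p}\Big)^2\mu(dp).\tag{10}$$
Its initial value is $c/k$. Let $y'$ be its value one level higher.

**One step of the recursion —** Let $\mathbb E$ refer to the law in which all $q$ processes have intensity $\nu$. Let $W_j$ be the product of $a$ over the reports naming $j$. The $W_j$ are independent copies of a variable $W$, and the law given parent color $\sigma$ has density $W_\sigma/\mathbb EW$. The Poisson formula gives
$$\mathbb EW=e^{-\int(1-a)d\nu},\qquad(\mathbb E\sqrt W)^2/\mathbb EW=e^{-y}.$$

For the $k$ colors other than a maximizing one, put $u_j=\sqrt{W_j/W_{\max}}$ and $R=\sum u_j^2\le k$. The new report has $p=1/(1+R)$. The unconditional law of the reports has density $\sum_jW_j/(q\,\mathbb EW)$. So (10) gives
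$$y'=\frac ck\,\frac{\mathbb E[W_{\max}\,g(R)^2]}{q\,\mathbb EW},\tag{11}$$
where, with $r=(k-1)R/k$,
$$g(R)=\sqrt{1+r}-\sqrt R=\frac{1-R/k}{\sqrt{1+r}+\sqrt R}.$$

**Comparison with naive reconstruction —** By the inequality of arithmetic and geometric means,
$$\prod_j(1-u_j)=\frac{\prod_j(1-u_j^2)}{\prod_j(1+u_j)}\le\frac{(1-R/k)^k}{1+\sqrt R}\le\frac{1-R/k}{e^{r}(1+\sqrt R)}\le g(R).\tag{12}$$

Put $h(w)=\mathbb E(1-\sqrt{W/w})_+^2$ for $w>0$. Independence, and Jensen's inequality for the law biased by $W$, give
$$\frac{\mathbb E[W_{\max}\prod_j(1-u_j)^2]}{q\,\mathbb EW}=\frac{\mathbb E[Wh(W)^k]}{\mathbb EW}\ge\Big(\frac{\mathbb E[Wh(W)]}{\mathbb EW}\Big)^k=(1-e^{-y})^k.$$
The last equality uses $\mathbb E[Wh(W)]=\mathbb E(\sqrt{W_1}-\sqrt{W_2})_+^2=\operatorname{Var}\sqrt W$.

**A strict gain —** Consider the event that there is exactly one report. At least two colors then have weight $1$, so the product in (12) vanishes. On the other hand $R=k-1+a$, so
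$$g(R)^2\ge\frac{(1-a)^2}{4k^3}\ge\frac{(1-\sqrt a)^2}{4k^3}.$$
This event has measure $qe^{-q\int d\nu}\,\nu(dp)$, and $e^{-q\int d\nu}/\mathbb EW=e^{-c}$. Adding its contribution to (11), we get
$$y'\ge\frac ck\Big[(1-e^{-y})^k+\frac{e^{-c}}{4k^3}\,y\Big].\tag{13}$$

Let $y_*$ attain the minimum defining $c_{\rm naive}$. At $c=c_{\rm naive}$ we have $y_*<c/k$, and the right side of (13) at $y_*$ strictly exceeds $y_*$. Both inequalities persist for slightly smaller $c$. The right side is increasing in $y$, so for such $c$ we have $y\ge y_*$ at every level.

The last integrand in (10) is continuous and vanishes at $p=1/q$. Since always $p\ge1/q$, the mean of $p$ stays bounded away from $1/q$. So reconstruction is possible at some $c<c_{\rm naive}$. ∎

### 4.2 Exact repair

The next lemma uses a closure argument of the kind familiar from concentration of the chromatic number [Ł91].

**Lemma 5.** *There is $C_2$ such that, for each fixed $T\ge1$, a random graph of density at most $\bar\alpha$ w.h.p. has the following property. Every assignment with*
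$$|F_T|+\#\{\text{monochromatic edges}\}\le C_2^{-T}N$$
*can be turned into a proper coloring in polynomial time.*

*Proof.* Put $L=2T+2$ and $\rho=3C_2^{-T}$. Let $S$ initially consist of $F_T$, the endpoints of monochromatic edges, and the vertices on cycles of length at most $L$. W.h.p. there are $o(N)$ vertices of the last kind, so $|S|\le\rho N$.

As long as some path with between $2$ and $L$ edges joins two vertices of $S$ through the complement of $S$, add its interior to $S$. Each step adds fewer than $L$ vertices, and more edges than vertices.

After $\lceil2\rho N\rceil$ steps we would have $|S|\le3L\rho N$, and $S$ would span at least
$$|S|+\rho N\ge\Big(1+\frac1{3L}\Big)|S|$$
edges. For large $C_2$, this is excluded by (15) in the Appendix with $\gamma=1/(3L)$. So the process stops with $|S|\le3L\rho N\le\eta N$.

By (P1), every nonempty subset of $S$ induces a graph with a vertex of degree at most two. We can therefore color $S$ properly by the greedy rule.

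Consider the non-backtracking walks of length at most $T+1$ that start in $S$ and leave it at their first step. They never return to $S$, and distinct walks have distinct endpoints. Otherwise there would be a short cycle not contained in $S$, or a path that could still be added. These walks thus form disjoint trees hanging from $S$.

Every remaining conflict is an edge $ji$ with $j\in S$ and $i\notin S$. As $i\notin F_T$, we have $s_T(i\to j)<\infty$. Recolor the tree of $i$ according to (2), as in Lemma 1(a). Only vertices within distance $T$ of $S$ change, so different trees do not interfere. ∎

### 4.3 Proof of Theorem 4

We quote two results. Both concern $G(N,c'/N)$ with $q\ge3$ and fixed $c'<c_d$.

- **Sampling [GZ26].** There is a randomized polynomial-time algorithm whose output, w.h.p. over the graph, is within $o(1)$ in total variation of a uniform proper coloring.
- **Entropy.** W.h.p. the number of proper colorings is $q^N(1-1/q)^{c'N/2}e^{o(N)}$. This holds below the condensation threshold [CKPZ18], which is at least $c_d$ (see [CEJKK18, CKM20]).

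Let $f_t$ solve (9) at $c=c_d$. By Proposition 4, $f_t\to0$. Since $f_{t+1}\le(c_df_t/k)^2$, the decay is faster than any exponential. Fix $T$ with
$$f_T\le C_2^{-T}/4.$$

**Typical colorings below $c_d$ —** We claim that for every $c'<c_d$, a uniform coloring w.h.p. has $|F_T|\le2f_TN$. We use the planting argument of [AC08].

Let an assignment $x$ have color classes of sizes $n_\sigma$. Let $P_x$ be the law in which each bichromatic pair is an edge independently with probability $p'=c'q/(kN)$. If $G$ has $m=c'N/2+o(N)$ edges and $x$ is proper for $G$, then
$$\frac{P(G)}{P_x(G)}=\Big(1-\frac1q\Big)^m\exp\Big[-\frac{p'}2\sum_\sigma\Big(n_\sigma-\frac Nq\Big)^2+O(1)\Big].\tag{14}$$

For nearly balanced $x$, count the vertices that lie in $F_T$ or within distance $T$ of a vertex of degree above a large constant. Under $P_x$, the mean of this count is at most $\frac32f_TN$, by the local tree limit and the monotonicity of (9) in $c$. One edge changes the count by a bounded amount, and the edge indicators have total variance $O(N)$. Freedman's inequality therefore gives
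$$P_x(|F_T|>2f_TN)=e^{-\Omega(N)}.$$
For all other $x$, the exponential factor in (14) is already $e^{-\Omega(N)}$.

Summing over $x$ and using Markov's inequality, w.h.p. at most $q^N(1-1/q)^{c'N/2}e^{-\Omega(N)}$ proper colorings have $|F_T|>2f_TN$. The entropy formula proves the claim.

**Crossing the threshold —** The number $T$ does not depend on $c'$. Choose $0<\delta_q<\min(c_d,0.01)$ such that
$$2\delta_q+\sqrt{4\delta_qC_0^T}\le C_2^{-T}/2.$$
It suffices to treat $c=c_d+\delta_q$, since the algorithm may add random edges. The entropy formula implies $c_d\le2\alpha_{\max}$, so the density is at most $\bar\alpha$.

Put $c'=c_d-\delta_q$. Keep the first $m$ distinct edges, where $m$ is an independent $\mathrm{Bin}\big(\binom N2,c'/N\big)$ variable. Up to an event of probability $o(1)$, this gives a copy of $G(N,c'/N)$ and sets aside at most $2\delta_qN$ edges. Sample a coloring of it. W.h.p. it has $|F_T|\le C_2^{-T}N/2$.

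Now restore the other edges. This creates at most $2\delta_qN$ conflicts. Membership in $F_T$ changes only within distance $T$ of the restored edges. By (P3) and the Cauchy–Schwarz inequality, this concerns at most $\sqrt{4\delta_qC_0^T}\,N$ vertices. Lemma 5 then produces a proper coloring. ∎

## Conclusions and perspectives

**Key results —** An efficient solver whose solutions whiten in bounded time can always be improved, exactly for $K\ge12$ and up to $o(N)$ violated constraints otherwise. Whitening times must therefore diverge at the corresponding algorithmic threshold. In coloring, even exact solutions can be found strictly beyond the clustering transition, for every $q\ge3$.

**Open problems —**

**(A)** Is Theorem 3 true for exact solutions when $3\le K\le11$, and for exact colorings? The obstacle is a sublinear set of variables whose rearrangements are deep enough to meet a cycle.

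**(B)** Can solutions with bounded whitening time be found efficiently at every density below $\alpha_{\rm alg}$? For coloring this holds at the price of one color, since a $(q-1)$-coloring is $1$-white as a $q$-coloring.

**(C)** Theorem 1 reaches whitening times of order $\log N$ in polynomial time. Whether an efficient algorithm can reach a nontrivial whitening core in random $K$-SAT is not settled here.

## Appendix: Properties of random instances

We use the bound $P(X\ge z)\le(e\,\mathbb EX/z)^z$ for binomial $X$. For a set $S$ write $\rho=|S|/N$.

**Sparsity in SAT —** Fix $S$ and an assignment on it. Since $\bar\alpha\le0.7\cdot2^K$, the mean number of critical clauses inside $S$ is at most $0.7K\rho^{K-1}|S|$. There are at most $(2e/\rho)^{|S|}$ choices of set and assignment of a given size. The probability that one of them has at least $\theta|S|$ critical clauses is at most
$$\Big[(2e)^{1/\theta}\,\frac{0.7eK}{\theta}\,\rho^{K-1-1/\theta}\Big]^{\theta|S|}.$$

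If $\theta>1/(K-1)$, the bracket is at most $1/2$ for all $\rho$ below a positive constant. It also tends to zero for each fixed $|S|$. The sum over these sizes is therefore $o(1)$. For $\theta=3/4$ the bracket is at most $25K\rho^{K-7/3}$, which gives the stated value of $\eta$.

**Sparsity in graphs —** Fix $0<\gamma\le1$. The probability that some set of a given size spans at least $(1+\gamma)|S|$ edges is similarly at most $[e^3\bar\alpha^2\rho^\gamma]^{|S|}$. Hence w.h.p.
$$0<|S|\le(2e^3\bar\alpha^2)^{-1/\gamma}N\quad\Longrightarrow\quad S\text{ spans fewer than }(1+\gamma)|S|\text{ edges}.\tag{15}$$
Taking $\gamma=1/4$ gives (P1), because $\frac43\theta_0=\frac54$.

**Neighborhoods —** The exploration of a ball is dominated by a branching process with mean offspring at most $D$ and with bounded offspring moments. As $D>1$, this gives $\mathbb E|B_t(i)|^2=O(D^{2t})$.

The probability that the exploration closes a cycle by depth $\ell$ is then $O(D^{2\ell}/N)=O(N^{-b})$. Markov's inequality gives (P2) and the second part of (P3).

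For fixed $t$, the balls around two random variables are asymptotically independent, and their sizes have bounded moments of every order. So $\Gamma_t$ concentrates around its mean, which gives the first part of (P3).
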